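# Equivalence Classes of Causal Autoregressive Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine autoregressive flow can be read as a causal model, and several conditions are known under which its ordering can be recovered from data. In this work we determine *all* flows that generate a given distribution, in any dimension, with arbitrary measurable mechanisms and unknown noise laws. We assume that the noise is smooth with Gaussian-type tails, and that the log-density of the data decays more slowly than $|\mathbf x|^4$. First, we show that the equivalent flows are the Cholesky factorizations of a single data-dependent covariance matrix. Second, we show that their orderings are the solutions of a system of constraints "$x_r$ precedes $x_i$ or $x_j$", and that every satisfiable system occurs. Third, we recover this system with polynomially many tests, and prove that the exponent four is sharp: at quartic decay, deciding whether one variable must precede another is coNP-hard. Finally, we classify the stationary finite-order flows that have no arrow of time.

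## 1 INTRODUCTION

Observational data rarely single out one causal model. The basic question about a model family is therefore which of its members generate the same distribution. For Bayesian networks the answer is Markov equivalence (Verma and Pearl, 1990; Chickering, 1995). It tells us what can be learned, and it underlies the search algorithms used in practice.

Khemakhem et al. (2021) proposed affine autoregressive flows as causal models and proved identifiability for two variables with Gaussian noise. They conjectured that Gaussianity is unnecessary. For more variables, they suggested comparing all orderings or combining pairwise tests with a constraint-based method. They also used flows to orient pairs of random vectors and to find the direction of time in EEG recordings, on empirical grounds. Later work has given sufficient conditions for multivariate identifiability. These exclude reversible edges by assumption, and do not say what the data determine when such edges are present.

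Here we describe the whole equivalence class. The main result is a normal form that writes the density in terms of a mean $\mathbf m(\mathbf x)$ and a covariance matrix $\Sigma(\mathbf x)$, both functions of the data. The variables on which each entry depends determine the possible causal orderings, and the Cholesky factors of $\Sigma$ give the corresponding flows. The resulting information is in general *not a partial order*: the data may show that $x_r$ precedes at least one of two variables without showing which.

We then derive an efficient search over orderings, an exact criterion for identifiability of interventions, and identifiability for vector-valued causes. For time series, we obtain a non-linear, heteroscedastic counterpart of the theorem of Weiss (1975), with an explicit infinite-dimensional family of exceptions. All proofs are in the Appendix.

## 2 PRELIMINARIES

### 2.1 Affine Flows as Structural Equation Models

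Let $\mathbf x=(x_1,\dots,x_d)$ have a positive density $p$. Write $V=\{1,\dots,d\}$, and let $p_S$ be the density of $\mathbf x_S$ for $S\subseteq V$. An affine flow with ordering $\pi$ is the structural equation model (SEM)

$$x_j=e^{s_j(\mathbf x_{<\pi(j)})}z_j+t_j(\mathbf x_{<\pi(j)}),\qquad j=1,\dots,d. \tag{1}$$

Here $\mathbf x_{<\pi(j)}$ collects the predecessors of $x_j$, and the $z_j$ are independent with mean zero and variance one. Thus $t_j$ and $e^{s_j}$ are a conditional mean and standard deviation, and the flow is determined by $p$ and $\pi$.

The functions $s_j,t_j$ need only be measurable, and identities are understood almost everywhere. A function *depends on* $x_r$ if it is not almost everywhere equal to a function of the other coordinates. A *prefix* of an ordering is the set of its first $k$ indices, for some $k\ge0$.

### 2.2 Assumptions on Noise and Tails

We use two assumptions.

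**(I) Regular noise:** Every noise density has the form $\varphi=e^\nu$, where $\nu$ is $C^2$, $\nu''$ is bounded, and $z\nu'(z)\le-cz^2$ for some $c>0$ and all large $|z|$.

**(II) Subquartic decay:** For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\log p(\mathbf x)\ge-C_\varepsilon-\varepsilon|\mathbf x|^4$.

Assumption (I) is in force throughout. It covers all finite Gaussian mixtures. The noise densities are unknown and may differ between variables and between competing models.

Assumption (II) concerns only the data. It holds, for example, if the true $s_j,t_j$ are Lipschitz networks and the $s_j$ are bounded below. No such condition is placed on competing flows.

We call $\pi$ *admissible* if $p$ is generated by a flow (1) with ordering $\pi$. These flows form the *equivalence class* of $p$.

## 3 EQUIVALENCE OF CAUSAL FLOWS

### 3.1 A Three-Variable Example

Let $\rho$ be non-constant with $\sup|\rho|<1$. With Gaussian noise, set

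$$x_1=z_1,\qquad x_2=z_2,\qquad x_3=\rho(x_2)x_1+\sqrt{1-\rho(x_2)^2}\,z_3. \tag{2}$$

The density is given by the Gaussian formula $\mathcal N(\mathbf x;\mathbf 0,\Sigma(\mathbf x))$, with

$$\Sigma(\mathbf x)=\begin{pmatrix}1&0&\rho(x_2)\\0&1&0\\\rho(x_2)&0&1\end{pmatrix}.$$

The four orderings in which $x_2$ is not last are admissible. The other two are not, since Lemma 2 below would then make $\mathbf x$ Gaussian. No pair of variables has a fixed order, and yet the data rule out two orderings. We now show that the general case has the same structure.

### 3.2 Normal Form

A *covariance form* consists of a vector field $\mathbf m(\mathbf x)$, a field $\Sigma(\mathbf x)$ of positive definite matrices, and noise densities $\varphi_1,\dots,\varphi_d$. Let $G$ index the Gaussian $\varphi_i$. For $i\neq j$ we require $\Sigma_{ij}=0$ unless $i,j\in G$. For $C\subseteq V$, put

$$q_C(\mathbf x)=\mathcal N\big(\mathbf x_{C\cap G};\mathbf m_{C\cap G}(\mathbf x),\Sigma_{C\cap G}(\mathbf x)\big)\prod_{i\in C\setminus G}\frac1{\sqrt{\Sigma_{ii}(\mathbf x)}}\,\varphi_i\!\left(\frac{x_i-m_i(\mathbf x)}{\sqrt{\Sigma_{ii}(\mathbf x)}}\right).$$

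An ordering *respects* the form if, for all $i,j$, equal or not:

- every variable on which $m_i$ depends strictly precedes $x_i$;
- every variable on which $\Sigma_{ij}$ depends strictly precedes at least one of $x_i,x_j$.

**Theorem 1 (Normal form).** *Let $p$ satisfy (II) and have an admissible ordering. Then there is a covariance form such that:*

1. *$p=q_V$.*
2. *An ordering is admissible if and only if it respects the form.*
3. *For every admissible $\pi$, the noise $z_j$ has density $\varphi_j$, and*
$$\mathbf z=L_\pi(\mathbf x)^{-1}\big(\mathbf x-\mathbf m(\mathbf x)\big),$$
*where $L_\pi(\mathbf x)$ is the Cholesky factor of $\Sigma(\mathbf x)$ in the order $\pi$.*

*There is exactly one such form with $\Sigma_{ij}=0$ whenever $x_i$ precedes $x_j$ in every admissible ordering.*

We call this form the *normal form* of $p$. The theorem shows that the noise laws, the norm $|\mathbf z|$ and the log-determinant $\sum_js_j=\frac12\log\det\Sigma$ are identifiable even when the ordering is not.

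### 3.3 Sets of Admissible Orderings

A *precedence constraint* $(r;i,j)$, with $r\notin\{i,j\}$, requires $x_r$ to precede at least one of $x_i,x_j$. We allow $i=j$.

**Theorem 2 (Equivalence classes).**

1. *A non-empty set of orderings is the set of admissible orderings of some density satisfying (II) if and only if it is the solution set of a system of precedence constraints.*
2. *Under (II), any two admissible orderings are joined by adjacent swaps through admissible orderings, with no pair swapped twice. At each swap, the two variables are independent or jointly Gaussian given their predecessors.*

Thus disjunctions between two variables are unavoidable, and disjunctions between three or more are never needed.

### 3.4 Computing the Equivalence Class

Call $i\in S$ a *leaf* of $S$ if $x_i=e^sz+t$, where $s,t$ are functions of $\mathbf x_{S\setminus i}$ and $z$ is a regular noise independent of $\mathbf x_{S\setminus i}$. A *leaf test* decides this property. An *ordering test* decides whether a proposed ordering is admissible. These are population versions of a residual independence test and of a goodness-of-fit test for a flow.

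**Theorem 3 (Greedy search).** *Under (II), repeatedly deleting an arbitrary leaf either finds an admissible ordering or proves that none exists, using at most $d(d+1)/2$ leaf tests.*

*If an admissible ordering exists, $O(d^2)$ leaf tests decide whether $x_i$ precedes $x_j$ in all of them, and $O(d^4)$ produce a system of constraints describing all of them. Given one admissible ordering, ordering tests can replace the leaf tests.*

The exponent in (II) cannot be improved.

**Theorem 4 (Hardness at quartic decay).** *From a 3-CNF formula one can construct, in polynomial time, a flow with Gaussian noise, smooth $s_j,t_j$, bounded $s_j$, and two marked variables $x_o,x_g$, such that:*

1. *$\log p(\mathbf x)\ge-C(1+|\mathbf x|^4)$ for some $C$;*
2. *every ordering test can be answered in polynomial time;*
3. *$x_o$ precedes $x_g$ in every admissible ordering if and only if the formula is unsatisfiable.*

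The same construction gives a four-variable flow with exactly two admissible orderings, which are not adjacent. Theorem 2 therefore also fails at quartic decay.

## 4 CAUSAL INFERENCE WITHIN AN EQUIVALENCE CLASS

### 4.1 Interventions and Counterfactuals

**Corollary 1.** *In the setting of Theorem 1, the following are equivalent for each $j$:*

1. *The normal form has $\Sigma_{ij}=0$ for all $i\ne j$.*
2. *All equivalent flows have the same structural equation for $x_j$.*
3. *All equivalent flows give the same distribution under $do(x_j=\alpha)$, for almost every $\alpha$.*

*In particular, the SEM is identifiable if and only if $\Sigma$ is diagonal. This holds whenever at most one noise variable is Gaussian.*

The last statement needs no non-linearity, invertibility or faithfulness. Under (I) and (II), it proves the general-noise conjecture of Khemakhem et al. (2021) in every dimension.

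Counterfactuals can remain ambiguous when the intervention is identified. In example (2), all four flows agree on $do(x_2=\alpha)$. Under the counterfactual $x_2\leftarrow\alpha$, however, the ordering $(2,1,3)$ keeps $x_1$ and in general changes $x_3$, while $(2,3,1)$ does the opposite.

### 4.2 Groups of Variables

Khemakhem et al. (2021) also consider random vectors related by

$$\mathbf x_1=e^{\mathbf s_1}\cdot\mathbf z_1+\mathbf t_1,\qquad \mathbf x_2=e^{\mathbf s_2(\mathbf x_1)}\cdot\mathbf z_2+\mathbf t_2(\mathbf x_1), \tag{3}$$

with elementwise products and independent noise coordinates.

**Corollary 2.** *Under (II), if a model (3) holds in both directions, then the data are jointly Gaussian apart from coordinates that are independent of all others. Hence the direction is identifiable whenever $\mathbf s_2$ is non-constant or $\mathbf t_2$ is non-affine.*

## 5 THE ARROW OF TIME

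Consider a stationary real process satisfying

$$x_n=e^{s(x_{n-k},\dots,x_{n-1})}z_n+t(x_{n-k},\dots,x_{n-1}), \tag{4}$$

where $z_n$ is a regular noise independent of the past. A *backward model* is a representation $x_n=e^{s'}z_n'+t'$, where $s',t'$ are functions of the future and $z_n'$ is a regular noise independent of the future. Its memory may be infinite.

We first describe the exceptions. Choose $m\in\mathbb R$, $\sigma>0$ and measurable functions $\rho_j:\mathbb R^{j-1}\to(-1,1)$ for $1\le j\le k$, so that $\rho_1$ is a constant. Set $u_{n,n}=v_{n,n}=(x_n-m)/\sigma$. For $1\le n-l\le k$, define

$$u_{l,n}=\frac{u_{l+1,n}-\rho\,v_{l,n-1}}{\sqrt{1-\rho^2}},\qquad v_{l,n}=\frac{v_{l,n-1}-\rho\,u_{l+1,n}}{\sqrt{1-\rho^2}},\qquad \rho=\rho_{n-l}(x_{l+1},\dots,x_{n-1}). \tag{5}$$

The *lattice process* with these parameters is the stationary Markov process of order $k$ in which $u_{0,0},\dots,u_{0,k}$ are independent standard Gaussians. Constant $\rho_j$ give the Gaussian autoregressions. In general, the partial correlation of two observations may be any function of the observations between them.

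**Theorem 5 (Arrow of time).** *Every choice of parameters defines a lattice process, which has a forward and a backward model with Gaussian noise.*

*Conversely, suppose that (4) holds and that the density of $(x_0,\dots,x_k)$ satisfies (II). A backward model exists if and only if the process is i.i.d. or a lattice process.*

The tail hypothesis holds if $s$ is bounded below and $s,t$ grow at most linearly. To see this, integrate the transition densities over a bounded set of pasts.

In a lattice process, $(x_0,x_1)$ is exactly Gaussian. So any non-i.i.d. process covered by the theorem has an identifiable arrow of time as soon as its marginal is non-Gaussian. This includes every non-trivial stationary ARCH process of finite order with Gaussian innovations.

Non-linearity alone is not sufficient, even with additive noise. For $0<a<1$, the threshold model

$$x_n=a\,\mathrm{sign}(x_{n-1})\,x_{n-2}+\sqrt{1-a^2}\,z_n$$

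with Gaussian $z_n$ is a lattice process.

## 6 DISCUSSION

For location-scale models, Immer et al. (2023) and Strobl and Lasko (2023) derived a differential equation that a reversible pair must satisfy. Sun and Schulte (2023) treated several specific noise laws. Multivariate results give sufficient conditions for a unique graph (Strobl and Lasko, 2023; Chikahara, 2026; Xia et al., 2026), in the manner of Peters et al. (2014).

The closest descriptions of whole equivalence classes concern smaller families. Hoyer et al. (2008) treated linear models with arbitrary noise. Rothenhäusler et al. (2018) treated partially linear models that are additive in the parents and have homoscedastic Gaussian noise, with characterizations by orderings and by edge reversals. The disjunctive constraints of Theorem 2 come from interactions such as (2), which neither family contains.

Weiss (1975) linked reversibility of linear processes to Gaussianity. Peters et al. (2009) and Bauer et al. (2016) used this link to infer the direction of ARMA and vector ARMA series. Recursion (5) is the classical parametrization by partial autocorrelations (Barndorff-Nielsen and Schou, 1973). Letting its coefficients depend on the conditioning values is a vine construction (Bedford and Cooke, 2002). The new part of Theorem 5 is that there are no other exceptions.

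Several proof ideas have earlier sources. For Gaussian noise, Lemma 1 follows from the classification of densities with normal conditionals (Bhattacharyya, 1943; Gelman and Meng, 1991). Its last step is the Darmois–Skitovich argument behind linear non-Gaussian identifiability (Shimizu et al., 2006). Searching by deletion of leaves appears in Peters et al. (2014). The closed sets of Appendix A form a convex geometry in the sense of Edelman and Jamison (1985). Theorem 4 is inspired by the hardness of betweenness (Opatrny, 1979).

Our results are population statements, and Theorem 5 assumes finite forward memory. Assumption (I) excludes Laplace and heavy-tailed noise. Some restriction on the noise is necessary, since a spherical bivariate Student law is a location-scale model in both directions. Likewise, (II) cannot be dropped from Theorem 5. The reversible Markov chain with pair density proportional to $e^{-(x^2+y^2+x^2y^2)/2}$ has Gaussian transitions and is not a lattice process. It belongs to the exceptional family of Khemakhem et al. (2021), whose bivariate theorem does not assume (II).

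## 7 CONCLUSION

For regular noise and subquartic decay, one matrix field describes all affine flows that generate a distribution. Its dependence pattern gives the admissible orderings, its Cholesky factors give the flows, and its off-diagonal entries show which interventions are ambiguous. The same analysis identifies the finite-order flows without an arrow of time. Extending that classification to infinite forward memory remains open.

# Appendix

## A Leaves survive the deletion of other leaves

Throughout this section $p$ satisfies (II), but it need not have an admissible ordering. Since $|(\mathbf x,\mathbf y)|^4\le2|\mathbf x|^4+2|\mathbf y|^4$, assumption (II) passes to every marginal density and to almost every conditional density.

**Lemma 1.** *Let $(x,y)$ have a density satisfying (II). If both variables are leaves, then they are independent or jointly Gaussian.*

*Proof.* The two expressions for the log-density give

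$$A(x)+\nu\big(a(x)y+f(x)\big)=B(y)+\omega\big(c(y)x+g(y)\big) \tag{6}$$

almost everywhere. Here $a,c>0$, $B=\log p_y+\log c$, and $e^\nu,e^\omega$ are regular. Denote the right side by $F(x,y)$. It is $C^2$ in $x$.

By (I), there are $\kappa,C>0$ such that

$$-C(1+z^2)\le\nu(z)\le C-\kappa z^2,\qquad \nu(z)-\nu(z')\ge\kappa(z'^2-z^2)\quad\text{for }C\le z\le z', \tag{7}$$

and likewise for $\omega$.

**First step: the scales are constant.** For almost every $y$, equation (6) holds for almost every $x$ and, by continuity, the bounds (II) hold for $F(x,y)$ at every $x$. Choose such values $y_n\to\infty$ with $p_y(y_n)\le1$, and write $c_n=c(y_n)$.

For one of the choices $x=\pm y_n$ we have $|c_nx+g(y_n)|\ge c_ny_n$. Then (II) and (7) give

$$\kappa c_n^2y_n^2-\log c_n\le C+C_\varepsilon+4\varepsilon y_n^4.$$

Since $\log c_n\le c_n^2$ and $\varepsilon$ is arbitrary, $c_n/y_n\to0$. Hence the functions $H_n(x)=-F(x,y_n)/y_n^2$ satisfy $\sup|H_n''|\to0$.

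For $x$ outside a null set, (6) holds at every $y_n$. For such $x$, the left side of (6) shows that $H_n(x)$ is bounded with non-negative lower limit. Pass to a subsequence converging at two such points. Then $H_n$ converges everywhere to an affine function, which is non-negative and therefore constant.

If $a(x)<a(x')$ at two such points, then (7) gives

$$\lim_n\big(H_n(x')-H_n(x)\big)\ge\kappa\big(a(x')^2-a(x)^2\big)>0,$$

a contradiction. So $a$ is constant, and by symmetry so is $c$. Absorbing these constants into $\nu,\omega,f,g$, we may take $a=c=1$.

**Second step: the shifts are affine.** Take distinct $x_1,x_2,x_3$ at which (6) holds for almost every $y$. Take weights with $\sum\lambda_i=\sum\lambda_ix_i=0$. Since $\omega''$ is bounded, $\sum\lambda_iF(x_i,y)$ is bounded in $y$.

Also, $\nu(y+f)=\nu(y)+f\nu'(y)+O(f^2)$ uniformly in $y$. Thus $\nu'(y)\sum\lambda_if(x_i)$ is bounded. As $|\nu'(y)|\to\infty$, we get $\sum\lambda_if(x_i)=0$. Hence $f(x)=\beta x+\beta_0$, and likewise $g(y)=\gamma y+\gamma_0$.

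**Third step: the linear case.** If $\beta=0$, the variables are independent. Suppose $\beta\ne0$.

If $\beta\gamma=1$, then $w=y+\beta x$ is independent of $x$ and also independent of $y$. The characteristic functions then satisfy $|\chi_y|=|\chi_w||\chi_{\beta x}|$ and $|\chi_{\beta x}|=|\chi_w||\chi_y|$. So $|\chi_w|=1$ near zero, which is impossible because $w$ has a density.

Hence $\beta\gamma\ne1$. The $C^2$ function $\nu(y+f(x))-\omega(x+g(y))$ equals $B(y)-A(x)$, so its mixed derivative vanishes:

$$\beta\nu''(y+\beta x+\beta_0)=\gamma\omega''(x+\gamma y+\gamma_0).$$

The two arguments vary independently, so both sides are constant. The constant is non-zero by (7). Thus $\nu$ and $\omega$ are quadratic, and by (6) so is $A$. The density is therefore Gaussian. ∎

**Lemma 2.** *Let $i\neq j$ be leaves of $S$.*

1. *If either noise is non-Gaussian, then $x_i,x_j$ are independent given $\mathbf x_{S\setminus\{i,j\}}$. Otherwise they are conditionally jointly Gaussian.*
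2. *The index $i$ is a leaf of $S\setminus j$, with the same noise density. If that density is non-Gaussian, the structural equation is also unchanged.*

*Moreover, if $L$ is a set of leaves of $S$ with Gaussian noise, then $\mathbf x_L$ is Gaussian given $\mathbf x_{S\setminus L}$.*

*Proof.* Apply Lemma 1 conditionally on $\mathbf x_{S\setminus\{i,j\}}$. A jointly Gaussian pair has Gaussian noises, and an independent pair with Gaussian noises is jointly Gaussian. This proves the first claim. The second follows by integrating out $x_j$.

For the last claim, fix a typical value of $\mathbf x_{S\setminus L}$. For $i\in L$, let $t_i,\sigma_i$ be the mean and standard deviation of $x_i$ given $\mathbf x_{S\setminus i}$. For every other $j\in L$, joint Gaussianity of the pair shows that $\sigma_i$ does not depend on $x_j$. It also shows that $t_i$ is affine in $x_j$, with slope at most $\sigma_i/\sigma_j$ in absolute value.

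So all the $\sigma_i$ are constant. Interpolating at generic points, one variable at a time, shows that $t_i$ is a polynomial. Its partial derivatives are bounded, so it is affine. The elements of $L\setminus i$ are Gaussian leaves of $S\setminus i$, and induction on $|L|$ finishes the proof. ∎

Write $S\to A$ if $A$ is obtained from $S$ by deleting leaves one at a time, possibly none. Call $A$ *closed* if $V\to A$.

**Lemma 3.** *If $A,B$ are closed, then $A\to A\cap B$. In particular, $A\cap B$ is closed.*

*Proof.* We claim that if $i$ is a leaf of $S$ and $S\to B$, then $S\setminus i\to B\setminus i$. We use induction on $|S\setminus B|$, the case $B=S$ being trivial.

Let $j$ be the first index deleted in $S\to B$. If $j=i$, the claim is immediate. Otherwise, Lemma 2 shows that $j$ is a leaf of $S\setminus i$ and that $i$ is a leaf of $S\setminus j$. By induction,

$$S\setminus i\to S\setminus\{i,j\}\to B\setminus i.$$

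Applying the claim to each deletion in $V\to A$ proves the lemma. ∎

An ordering is admissible exactly when each index is a leaf of the prefix that it ends. By Lemma 3, this happens exactly when all its prefixes are closed.

Suppose now that an admissible ordering exists, so that $\varnothing$ is closed. Write $[A]$ for the smallest closed set containing $A$, and abbreviate $[\{i,j\}]$ to $[ij]$. Lemmas 2 and 3 give the following facts.

- **(F1)** Every closed set $C$ is a prefix of an admissible ordering, and any leaf of $C$ can be placed last in that prefix. Indeed, every closed set can be reduced to $\varnothing$.
- **(F2)** The leaves of $[A]$ lie in $A$, by minimality. If $L$ is the set of leaves of a closed set $C$, then $C=[L]$, because $C\to[L]$ cannot delete any leaf.
- **(F3)** For $i\neq j$, $x_i$ precedes $x_j$ in every admissible ordering if and only if $i\in[j]$. This follows from (F1) and the closedness of prefixes.
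- **(F4)** If $i$ is a leaf of a closed set $C$, its noise density is the one it has in $[i]$, because $C\to[i]$. Call this density $\varphi_i$. If $\varphi_i$ is non-Gaussian, the equation for $x_i$ in $C$ is also the one it has in $[i]$.

## B Proof of the normal form

**Lemma 4.** *If $\pi$ respects a covariance form, then $q_V$ is the density of a flow with ordering $\pi$. Its marginal on each prefix $C$ is $q_C$, and statement 3 of Theorem 1 holds for $\pi$.*

*Proof.* Let $C$ be a prefix ending in $j$, and put $B=C\setminus j$. All entries indexed in $C$ are functions of $\mathbf x_B$. The Gaussian conditioning formula is a pointwise algebraic identity, and it gives

$$q_C=q_B\,e^{-s_j}\varphi_j\big(e^{-s_j}(x_j-t_j)\big),$$

where

$$t_j=m_j+\Sigma_{jB}\Sigma_B^{-1}(\mathbf x_B-\mathbf m_B),\qquad e^{2s_j}=\Sigma_{jj}-\Sigma_{jB}\Sigma_B^{-1}\Sigma_{Bj}. \tag{8}$$

The same formula holds for $j\notin G$, since then $\Sigma_{jB}=0$. Both $s_j$ and $t_j$ are functions of $\mathbf x_B$, so they define a flow with the stated marginals. The successive standardized residuals in (8) are the entries of $L_\pi^{-1}(\mathbf x-\mathbf m)$. ∎

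*Proof of Theorem 1.* Take the $\varphi_i$ from (F4). By induction on the size of a closed set $C$, we define the entries indexed in $C$ so that:

- $m_a$ is a function of $\mathbf x_{[a]\setminus a}$, and $\Sigma_{ab}$ is a function of $\mathbf x_{[ab]\setminus\{a,b\}}$;
- off-diagonal entries vanish unless both indices lie in $G$;
- $\Sigma_C$ is positive definite and $p_C=q_C$.

Each entry is defined once: $m_a$ at $C=[a]$, and $\Sigma_{ab}$ at $C=[ab]$. The empty set is trivial. Let $C\ne\varnothing$ have leaf set $L$, which is non-empty.

**First case: $L=\{a\}$.** By (F2), $C=[a]$, and the new entries are those involving $a$. Let $m_a,\Sigma_{aa}$ be the mean and variance of $x_a$ given $\mathbf x_{C\setminus a}$. Put $\Sigma_{ab}=0$ for $b\in C\setminus a$. The assertions follow from those for $C\setminus a$.

In the remaining cases $|L|\ge2$. By (F2), there is a new entry only if $L=\{a,b\}$, and it is $\Sigma_{ab}$. No old entry indexed in $C$ depends on a leaf $\ell$. Indeed, either $\ell$ is one of its indices, or the closure of its indices lies in the closed set $C\setminus\ell$.

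**Second case: some leaf $a$ has non-Gaussian noise.** Set the new entry, if any, to zero. By (F4), $p_C/p_{C\setminus a}$ is the factor of $q_C$ indexed by $a$. The assertions again follow from those for $C\setminus a$.

**Third case: all leaves have Gaussian noise.** Let $I=C\setminus L$. By Lemma 2, $I\cup J$ is closed for every $J\subseteq L$. Put

$$\tilde{\mathbf m}=\mathbf m_L+\Sigma_{LI}\Sigma_I^{-1}(\mathbf x_I-\mathbf m_I),\qquad \tilde\Sigma=\Sigma_L-\Sigma_{LI}\Sigma_I^{-1}\Sigma_{IL}.$$

If $L=\{a,b\}$, define the new entry by requiring

$$\tilde\Sigma_{ab}=\operatorname{Cov}(x_a,x_b\mid\mathbf x_I). \tag{9}$$

It is a function of $\mathbf x_I$, as required.

For every proper subset $J\subset L$, the induction hypothesis for $I\cup J$ says that $\mathbf x_J$ given $\mathbf x_I$ has law $\mathcal N(\tilde{\mathbf m}_J,\tilde\Sigma_J)$. Taking singletons and pairs, and using (9) when $|L|=2$, shows that $\tilde{\mathbf m}$ and $\tilde\Sigma$ are the conditional mean and covariance of $\mathbf x_L$.

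By Lemma 2 this conditional law is Gaussian, and it has a density. Hence $\tilde\Sigma$ is positive definite, so is $\Sigma_C$, and $p_C=q_C$. This completes the induction and proves statement 1.

**Orderings.** If $\pi$ is admissible, the prefix ending with the later of $a,b$ is closed and therefore contains $[ab]$. So $\pi$ satisfies

$$\text{all constraints }(r;a,b)\text{ with }r\in[ab]\setminus\{a,b\}. \tag{10}$$

An ordering satisfying (10) respects the form. An ordering respecting the form is admissible by Lemma 4, which also gives statement 3. The three conditions are therefore equivalent. By (F3) and the first case, the form has the required zeros.

**Uniqueness.** Consider another form with the stated properties. By (F1) and Lemma 4, it has the same $\varphi_i$ and satisfies $q_C=p_C$ for every closed $C$. By (F1), its entries indexed in $C$ depend only on the non-leaves of $C$.

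Each choice above is then forced. In the first case, the prescribed zeros and (8) determine $m_a$ and $\Sigma_{aa}$. In the second, the new entry vanishes by definition of a covariance form. In the third, (9) must hold. ∎

*Proof of Corollary 1.* Statement 1 implies statement 2 by (8).

Assume statement 2. An admissible ordering with prefix $[j]$ gives $e^{2s_j}=\Sigma_{jj}$. By (8), $\Sigma_{jB}=0$ whenever $B$ is the set of predecessors of $j$ in an admissible ordering. An index $i\neq j$ in no such $B$ always follows $j$, so $\Sigma_{ij}=0$ in the normal form. This proves statement 1.

Finally, the interventional density of $\mathbf x_{V\setminus j}$ is $p(\mathbf x)/p(x_j\mid\mathbf x_{<\pi(j)})$ evaluated at $x_j=\alpha$. Since $p>0$, statements 2 and 3 are equivalent. ∎

*Proof of Corollary 2.* The two models make every coordinate a leaf of $V$. By Lemma 2, every subset is closed, so the entries constructed above are constant. The formula for $q_V$ gives the claim. ∎

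## C Realizing and computing equivalence classes

Fix a smooth function $h:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$.

**Lemma 5.** *For a given noise density $\varphi$, at most one of the densities $x\mapsto a\varphi(ax+f)$, with $a>0$ and $f\in\mathbb R$, is proportional to $e^{-x^2/2}$ on $x<0$.*

*Proof.* Proportionality gives $\log\varphi(z)=-(z-f)^2/(2a^2)+\text{const}$ near $-\infty$. This determines $a$ and $f$. ∎

*Proof of Theorem 2.* Necessity in statement 1 follows from (10).

For sufficiency, take a satisfiable system of constraints. Let $A_r$ be the symmetric matrix with ones at $(i,j)$ and $(j,i)$ for each constraint $(r;i,j)$, and zeros elsewhere. Take Gaussian noises, $\mathbf m=\mathbf 0$ and

$$\Sigma(\mathbf x)=\mathrm{Id}+\delta\sum_rh(x_r)A_r,\qquad\delta=\frac1{2d^2}.$$

The eigenvalues of $\Sigma$ lie in $[\frac12,\frac32]$. Every solution of the system respects this form. By Lemma 4, $p=q_V$ is a density for which every solution is admissible. The eigenvalue bounds give (II).

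Suppose that an ordering is not a solution. Let $r$ be its last index with a violated constraint $(r;i,j)$, and let $C$ be the prefix ending in $r$. For each later index $\ell$, the matrix $A_\ell$ vanishes on the prefix ending in $\ell$. We can therefore integrate out the later variables in turn, obtaining $p_C=q_C$.

Where all coordinates of $\mathbf y=\mathbf x_{C\setminus r}$ are negative, this reads

$$p_C=\mathcal N(x_r;0,1)\,\mathcal N\big(\mathbf y;\mathbf 0,\mathrm{Id}+\delta h(x_r)A\big),$$

where $A\ne0$ is the restriction of $A_r$ to $C\setminus r$. If $r$ were a leaf of $C$, Lemma 5 would make the conditional density of $x_r$ the same for almost all such $\mathbf y$. The ratio

$$\mathcal N\big(\mathbf y;\mathbf 0,\mathrm{Id}+\delta h(x_r)A\big)\big/\mathcal N(\mathbf y;\mathbf 0,\mathrm{Id})$$

would then be constant in $\mathbf y$ on an orthant. This is false for $0<x_r<1$, so the ordering is not admissible.

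For statement 2, let $\pi,\pi'$ be admissible, and let $\ell$ be last in $\pi'$. Move $\ell$ to the end of $\pi$ by adjacent swaps. Every intermediate prefix is a prefix of $\pi$ or the intersection of one with $V\setminus\ell$, so it is closed. Repeat inside $V\setminus\ell$.

Each swap corrects a pair on which $\pi$ and $\pi'$ disagree. The swapped indices are both leaves of one prefix, so Lemma 2 applies to them. ∎

*Proof of Theorem 3.* If an admissible ordering exists, Lemma 3 gives $C\to\varnothing$ for every closed $C$, so deletion never gets stuck. If deletion reaches $\varnothing$, the reversed sequence of deletions is admissible. A step at $C$ costs at most $|C|$ tests.

To compute $[ij]$, delete leaves outside $\{i,j\}$ for as long as possible. The current set $C$ always satisfies $C\to[ij]$, so the procedure stops exactly at $[ij]$. It uses $O(d^2)$ tests. Now apply (F3) and (10).

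Finally, suppose that we hold an admissible ordering with prefix $C$. Then $i$ is a leaf of $C$ if and only if moving $i$ to the end of that prefix gives an admissible ordering. One direction is the definition, and the other is the intersection argument in the preceding proof. A successful test also supplies an admissible ordering with prefix $C\setminus i$, so the procedure can continue. ∎

## D Hardness at quartic decay

*Proof of Theorem 4.* We use two laws on a triple $(x_r,x_i,x_j)$, each with a strength $\beta\in(0,1]$.

**Type 1.** Let $x_r$ be standard Gaussian. Given $x_r$, let $(x_i,x_j)$ be Gaussian with standard marginals and correlation $\beta h(x_r)/2$. Each of $x_i,x_j$ is independent of $x_r$, so all successive conditionals are Gaussian when $r$ is not last. By Lemma 5, the conditional law of $x_r$ given both is not Gaussian, since otherwise $x_r$ would be independent of the pair. This law enforces "$r$ is not last".

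**Type 2.** Let $x_r=\beta x_ix_j+z$, where $x_i,x_j,z$ are independent standard Gaussians. Given either of $x_i,x_j$, the other two variables are jointly Gaussian. The marginal of $x_r$ is a non-degenerate Gaussian scale mixture, so it has positive excess kurtosis. This law enforces "$r$ is not first".

**Combining constraints.** Number a collection of such constraints $1,\dots,N$. Add a standard Gaussian variable $w$, and put $\beta_n=h(w-n)$ for $0\le n\le N$. Given $w$, let the other variables be independent standard Gaussians, with two exceptions:

- if $0<w<1$, all of them have mean $\beta_0$;
- if $n<w<n+1$ with $1\le n\le N$, the $n$-th triple has its law above with strength $\beta_n$, independently of the rest.

Suppose that $w$ were a leaf of a set containing another variable. Its conditional density is proportional to $e^{-w^2/2}$ on $w<0$. By Lemma 5 it would be independent of that variable, contradicting the mean shift. So $w$ is first in every admissible ordering.

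The region $w<0$ then forces all noises to be Gaussian. An ordering is therefore admissible exactly when it starts with $w$ and satisfies all $N$ constraints. This can be checked in polynomial time.

Imposing both types on one triple leaves only $(w,i,r,j)$ and $(w,j,r,i)$. This is the four-variable example of Section 3.4.

**The reduction.** We may assume that each clause has three distinct literals. Introduce indices $o,g$, one index for each literal, and an index $y_c$ for each clause $c=\ell_1\vee\ell_2\vee\ell_3$. Require that:

- $o$ is not last among $o,v,\bar v$, for each Boolean variable $v$;
- $y_c$ is not first among $y_c,\ell_1,\ell_2$;
- $g$ is not first among $g,y_c,\ell_3$.

Order the variables as $w$, $o$, positive literals, negative literals, the $y_c$, and $g$. In this ordering the law is an explicit flow. Every variable after $w$ receives the shift $\beta_0$. A type 2 constraint adds $\beta_nx_ix_j$ to the shift of $x_r$. A type 1 constraint adds $\rho x_v$ to the shift of $x_{\bar v}$ and gives it scale $\sqrt{1-\rho^2}$, where $\rho=\beta_nh(x_o)/2$. All other scales equal one.

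These functions are smooth, the log-scales are bounded, and the shifts grow at most quadratically. This proves statements 1 and 2.

If $g$ precedes $o$ in an admissible ordering, then every clause has a literal before $o$. No complementary pair of literals lies before $o$, so the formula is satisfiable.

Conversely, take a satisfying assignment. List $w$, the true literals, the $y_c$ for which $\ell_1$ or $\ell_2$ is true, then $g$, then $o$, the false literals, and the remaining $y_c$. This ordering meets all constraints and puts $g$ before $o$. ∎

## E Processes without an arrow of time

*Proof of Theorem 5.*

**Existence.** By induction in (5), $u_{l,n}$ is affine and strictly increasing in $x_n$, and $v_{l,n}$ is affine and strictly increasing in $x_l$. Thus, for $n\le k$, there is a unique law $P_n$ of $(x_0,\dots,x_n)$ under which $u_{0,0},\dots,u_{0,n}$ are independent standard Gaussians.

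We claim that under $P_n$:

- $(x_1,\dots,x_n)$ has law $P_{n-1}$;
- $v_{0,n}$ is a standard Gaussian independent of $(x_1,\dots,x_n)$.

This is trivial for $n=0$. For the inductive step, put $\mathbf y=(x_1,\dots,x_{n-1})$ and $\rho=\rho_n(\mathbf y)$. By the induction hypothesis and the definition of $P_n$, the pair $(v_{0,n-1},u_{0,n})$ is standard Gaussian and independent of $\mathbf y$. Equation (5) gives

$$\begin{pmatrix}u_{1,n}\\v_{0,n}\end{pmatrix}=\begin{pmatrix}\rho&\sqrt{1-\rho^2}\\\sqrt{1-\rho^2}&-\rho\end{pmatrix}\begin{pmatrix}v_{0,n-1}\\u_{0,n}\end{pmatrix}.$$

The matrix is orthogonal and depends only on $\mathbf y$. So the left side is also standard Gaussian and independent of $\mathbf y$. Now $\mathbf y$ has law $P_{n-2}$ (and is empty if $n=1$), and $(\mathbf y,u_{1,n})$ determines $(x_1,\dots,x_n)$. Both claims follow.

The first $k$ and the last $k$ coordinates of $P_k$ therefore have the same law. Hence $P_k$ extends to a stationary Markov process of order $k$. Its forward noise is $u_{n-k,n}$. The time reversal of an order-$k$ Markov process is again Markov of order $k$, so $v_{n,n+k}$ is a backward noise.

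**Necessity.** Suppose that (4) has a backward model. By the reversed Markov property, the law of $x_0$ given the future depends only on $x_1,\dots,x_k$. So both ends of $\{0,\dots,k\}$ are leaves.

Suppose that both ends of $\{0,\dots,n\}$ are leaves, with $n\ge1$. By Lemma 2, $0$ is a leaf of $\{0,\dots,n-1\}$ and $n$ is a leaf of $\{1,\dots,n\}$, with unchanged noise densities. By stationarity, both ends of $\{0,\dots,n-1\}$ are leaves. The property therefore holds for every $n\le k$.

If either noise is non-Gaussian, Lemma 2 makes the ends of each such window independent given its interior. Then

$$p(x_k\mid x_0,\dots,x_{k-1})=p(x_k\mid x_1,\dots,x_{k-1})=\dots=p(x_k),$$

and the process is i.i.d. An i.i.d. process of the form (4) has a backward model with the same noise.

Otherwise $x_0$ is Gaussian, say $\mathcal N(m,\sigma^2)$, and $(x_0,x_n)$ is Gaussian given $x_1,\dots,x_{n-1}$ for $1\le n\le k$. Let $\rho_n$ be its conditional correlation. It lies in $(-1,1)$ because the pair has a conditional density.

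Let $u_{l,n}$ and $v_{l,n}$ be the standardized residuals of $x_n$ and $x_l$ given the rest of the window $\{l,\dots,n\}$. The regression formula for a Gaussian pair is exactly (5). Each $u_{0,n}$ is a standard Gaussian independent of $x_0,\dots,x_{n-1}$. Hence the process is the lattice process with parameters $m,\sigma,\rho_1,\dots,\rho_k$. ∎
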